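\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{\normalfont\textsc{Algorithm}}
\newtheorem{assumption}{Assumption A.\!\!}

\newcommand{\h}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Gap}{\mathrm{GAP}}
\newcommand{\LMI}{\mathrm{LMI}}

\title{The Approximation Threshold of the Mixed $\h_2/\h_\infty$ BMI,\\ with application to Static State Feedback}
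\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed $\h_2/\h_\infty$ static state feedback design is a bilinear matrix inequality (BMI) problem with two Lyapunov matrices. We determine how well its optimal value can be approximated in polynomial time. Let $\Gamma(\kappa)$ be the worst ratio between the best static cost at $\h_\infty$ level $\kappa\gamma$ and the best dynamic cost at level $\gamma$. Approximation within a factor $\kappa$ in the level and $\rho$ in the cost is NP-hard below the graph of $\Gamma$, and takes polynomial time above it. We prove that $\Gamma(1)=\infty$ and that $\Gamma(\kappa)$ lies between $0.09$ and $1$ times $\kappa^2/(\kappa^2-1)$. Hence, unless $\mathrm{P}=\mathrm{NP}$, no efficient method that keeps the prescribed level has a constant approximation ratio. When the level is relaxed, none improves the guarantee of the classical single Lyapunov matrix design by more than a factor $10/3$ in the $\h_2$ norm.
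\end{abstract}

\section{Introduction}
State feedback design with a single $\h_2$ or $\h_\infty$ specification reduces exactly to a linear matrix inequality (LMI). When both specifications are imposed, each needs its own Lyapunov matrix, and the usual change of variables no longer removes the products with the gain. What remains is a BMI.

Three approaches to this problem are in use. Bernstein and Haddad \cite{BH} replaced the $\h_2$ cost by an upper bound, and Khargonekar and Rotea \cite{KR} minimized this bound by convex programming. This amounts to using one Lyapunov matrix for both specifications, see also Scherer \textit{et al} \cite{SGC}. Pai \textit{et al} \cite{Pai} recently showed that the bound has no spurious stationary points. A second approach admits controllers of arbitrary order, which makes the true problem convex \cite{Scherer,Malik}. As Megretski \cite{Meg} showed, its solution is in general not rational. A third approach keeps both the static gain and the true cost, and optimizes locally. Halder \textit{et al} \cite{HHK}, Hassibi \textit{et al} \cite{HHB} and Ostertag \cite{Ost} gave methods of this kind. Tran Dinh \textit{et al} \cite{TGMD} wrote the BMI as a difference of matrix convex mappings and solved a sequence of semidefinite programs, starting from a point supplied by LMIs.

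Our starting point is the state feedback case of \cite[Section 5.5]{TGMD}. There, feasibility is decided by an LMI, so the nonconvex iteration serves only to lower the cost. We ask how close to the global optimum any efficient method can be guaranteed to come. The NP-hardness of general BMIs \cite{TO}, of stabilization with bounded gains \cite{BT} and of static output feedback stabilization \cite{Lof,ACNT} concerns feasibility, and does not answer this question.

We consider plants
\begin{equation}\label{eq:plant}
\left\{\begin{aligned}
\dot x&=Ax+B_1w+Bu,\\
z_1&=C_1x+D_1u,\\
z_2&=C_2x+D_2u,
\end{aligned}\right.
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $(A,B)$ stabilizable. The closed-loop transfer matrix from $w$ to $z_i$ is denoted by $T_i$. The problem is to minimize $\norm{T_2}_2^2$ over stabilizing gains $u=Fx$, subject to $\norm{T_1}_\infty<\gamma$.

\vskip0.1cm
\noindent\textbf{Contribution. }
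We show that the limit of polynomial-time approximation for this problem is exactly the worst-case advantage of dynamic over static feedback (Theorem \ref{th:main}). The main step is a reduction which turns \emph{any one} plant on which memory helps into an NP-hardness result with the same factors. It attaches blocks whose states can serve as controller memory if and only if a Boolean formula is satisfiable. A matching algorithm solves a fixed number of LMIs. We then determine the threshold up to an absolute constant (Theorem \ref{th:size}). We know of no earlier inapproximability result for this problem.

The form of Theorem \ref{th:main} resembles Raghavendra's theorem \cite{Rag}, which converts integrality gaps of constraint satisfaction problems into hardness under the Unique Games Conjecture. Our proof is unrelated and gives ordinary NP-hardness. Encoding a hard problem by the Hurwitz members of an affine family of polynomials, and separating blocks in frequency, are ideas used by L\"ofberg \cite{Lof}. We need a quantitative encoding and construct one here. The factor $\kappa^2/(\kappa^2-1)$ is known, when both norms measure the same output, from the interpolation results of Kaftal \textit{et al} \cite{KLW} and Foias and Frazho \cite{FF}. Theorem \ref{th:lmi} is a counterpart for two outputs.

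\vskip0.1cm
\noindent\textbf{Outline of the paper. }
Section \ref{sec:pre} collects the tools, and Section \ref{sec:prob} states the problem and the results. The algorithm is given in Section \ref{sec:alg} and the reduction in Section \ref{sec:hard}. Section \ref{sec:app} estimates the threshold and draws the consequences for controller design. One technical proof is deferred to the Appendix.

\section{Preliminaries}\label{sec:pre}
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\norm{\cdot}$ for the spectral norm. For a transfer matrix $G$, we put $\norm{G}_2^2=\frac1{2\pi}\int|G(i\omega)|^2d\omega$ and $G^*(s)=G(-s)^T$. The orthogonal projection of $G\in L_2(i\R)$ onto $\h_2$ is $[G]_+$. A polynomial $p=\sum p_ks^k$ is identified with its coefficient vector.

\begin{definition}
A \textit{response} of \eqref{eq:plant} is a stable, strictly proper, real rational matrix $\Psi=\left[\begin{smallmatrix}X\\U\end{smallmatrix}\right]$ such that
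\begin{equation}\label{eq:resp}
(sI-A)X(s)-BU(s)=B_1 .
\end{equation}
Its outputs are $T_i=C_iX+D_iU$, $i=1,2$.
\end{definition}

Responses form an affine set. Every stabilizing linear controller produces one, namely the map from $w$ to $(x,u)$. The converse is standard (cf.\ \cite{WMD}), and we use it in the following form.

\begin{lemma}\label{le:real}
For every response there is a stabilizing controller
\begin{equation}\label{eq:dyn}
\dot\xi=A_c\xi+B_cx,\qquad u=C_c\xi+D_cx,
\end{equation}
for which $\norm{T_1}_\infty$ and $\norm{T_2}_2$ are no larger than those of the response.
\end{lemma}
\begin{proof}
Let $A+BF_0$ be Hurwitz. Write $(U-F_0X)B_1^+=C_W(sI-A_W)^{-1}B_W$ with $A_W$ Hurwitz, where $B_1^+$ is the pseudo-inverse. With $\zeta:=\xi+B_Wx$, take $\dot\xi=A_W\zeta-B_W(Ax+Bu)$ and $u=F_0x+C_W\zeta$. Then $\dot\zeta=A_W\zeta+B_WB_1w$. The loop is therefore stable, and its response is $\Psi B_1^+B_1$. The matrix $B_1^+B_1$ is an orthogonal projector.
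\end{proof}

We will sometimes add a small disturbance to every state. If $\Psi$ is a response and $F_0$ is stabilizing, then
\begin{equation}\label{eq:aug}
[\Psi,\ \eta\Psi_0],\qquad \Psi_0:=\begin{bmatrix}I\\F_0\end{bmatrix}(sI-A-BF_0)^{-1},
\end{equation}
is a response of the plant in which $B_1$ is replaced by $[B_1,\ \eta I]$.

\begin{lemma}\label{le:point}
Let $G$ be strictly proper, with common denominator $\prod_j(s-\lambda_j)$, where $\re\lambda_j<0$. Then, for $\re s\ge0$,
\begin{equation*}
|G(s)|^2\le\norm{G}_2^2\sum_j\frac{2|\re\lambda_j|}{|s-\lambda_j|^2}.
\end{equation*}
\end{lemma}
\begin{proof}
Expand each entry in the orthonormal Takenaka--Malmquist basis
\[
\frac{\sqrt{2|\re\lambda_j|}}{s-\lambda_j}\prod_{k<j}\frac{s+\bar\lambda_k}{s-\lambda_k}
\]
and apply the Cauchy--Schwarz inequality. The products have modulus at most one.
\end{proof}

The next lemma is quoted from the literature. Part a) is a case of the Lipatov--Sokolov criterion \cite{LS,KV}, which allows $0.465$ in place of $1/4$. Part b) expresses the nonnegativity of $2\times2$ minors of the Hurwitz matrix \cite{Asner,Kem}, extended to the closed half-plane by continuity.

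\begin{lemma}\label{le:hur}
Let $p$ be a real polynomial with positive leading coefficient.
\begin{itemize}
\item[a)] If all its coefficients are positive and $p_{k-1}p_{k+2}\le\frac14p_kp_{k+1}$ for $1\le k\le\deg p-2$, then $p$ is Hurwitz.
\item[b)] If all its roots satisfy $\re s\le0$, then its coefficients are nonnegative and $p_{k-1}p_{k+2}\le p_kp_{k+1}$ for all $k\ge1$.
\end{itemize}
\end{lemma}

Complexity refers to the Turing model, and $\poly$ denotes a polynomial in the input length. A stable system with rational matrices of polynomial length has $\h_2$ and $\h_\infty$ norms at most $2^{\poly}$. Indeed, Cramer's rule bounds its Gramians, and the $\h_\infty$ norm of its strictly proper part is at most twice the sum of the Hankel singular values \cite{ZDG}. Also, a stabilizable rational pair has a stabilizing gain of polynomial length, obtained from the Kalman decomposition and one Lyapunov equation.

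\section{The mixed $\h_2/\h_\infty$ problem and its threshold}\label{sec:prob}
\subsection{BMI formulation}
Put $A_F=A+BF$ and $C_{iF}=C_i+D_iF$. The state feedback problem of \cite[Section 5.5]{TGMD} is
\begin{equation}\label{eq:bmi}
\begin{array}{cl}
\displaystyle\inf_{F,P_1,P_2,Z}&\tr(Z)\\
\textrm{s.t.}&\begin{bmatrix}A_F^TP_1+P_1A_F+C_{1F}^TC_{1F}&P_1B_1\\B_1^TP_1&-\gamma^2I\end{bmatrix}\prec0,\quad P_1\succ0,\\[3mm]
&\begin{bmatrix}A_F^TP_2+P_2A_F&P_2B_1\\B_1^TP_2&-I\end{bmatrix}\prec0,\quad
\begin{bmatrix}P_2&C_{2F}^T\\C_{2F}&Z\end{bmatrix}\succ0.
\end{array}
\end{equation}
Its value $J_s(\gamma)$ is the infimum of $\norm{T_2}_2^2$ over stabilizing static gains with $\norm{T_1}_\infty<\gamma$. Let $J_d(\gamma)\le J_s(\gamma)$ be the same infimum over all responses, or equivalently over all stabilizing controllers \eqref{eq:dyn}. An infimum over the empty set is $+\infty$.

\begin{definition}
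For $\kappa\ge1$, let $\Gamma(\kappa)$ be the least constant such that
\begin{equation}\label{eq:Gamma}
J_s(\kappa\gamma)\le\Gamma(\kappa)\,J_d(\gamma)
\end{equation}
for all plants \eqref{eq:plant} and all $\gamma$ with $J_d(\gamma)<\infty$. If there is none, $\Gamma(\kappa):=\infty$. The function $\Gamma_=$ is defined in the same way using only plants with $z_1=z_2$.
\end{definition}

Both functions are nonincreasing, and their definition does not involve computation.

\subsection{Main results}
The inputs of the computational problems are required to have a positive definite quadratic cost.

\begin{assumption}\label{as:A1}
The plant matrices are rational and $[C_2,\ D_2]$ has full column rank.
\end{assumption}

Fix rational numbers $\kappa,\rho\ge1$. In the problem $\Gap(\kappa,\rho)$ we are given a plant satisfying Assumption A.\ref{as:A1} and rational numbers $\gamma,\nu>0$. We are promised that one of the following holds, and must decide which:
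\begin{equation*}
\textrm{YES:}\quad J_s(\gamma)<\nu,\qquad\qquad\textrm{NO:}\quad J_s(\kappa\gamma)\ge\rho\nu .
\end{equation*}
This is the decision form of approximating \eqref{eq:bmi} within $\kappa$ in the level and $\rho$ in the cost. Both alternatives concern static gains only.

\begin{theorem}\label{th:main}
Let $\kappa,\rho\ge1$ be rational.
\begin{itemize}
\item[a)] If $\rho<\Gamma(\kappa)$, then $\Gap(\kappa,\rho)$ is NP-hard. This remains true if a stabilizing gain with $\norm{T_1}_\infty<\gamma$ is supplied with the input.
\item[b)] If $\rho>\Gamma(\kappa')$ for some $\kappa'\in[1,\kappa)$, then $\Gap(\kappa,\rho)$ is solvable in polynomial time.
\end{itemize}
For plants with $z_1=z_2$, both statements hold with $\Gamma_=$ in place of $\Gamma$.
\end{theorem}

For $\kappa>1$, the only pairs left unclassified lie on the graph of $\Gamma$, with any jumps filled in by vertical segments.

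\begin{theorem}\label{th:size}
We have $\Gamma(1)=\infty$, $\lim_{\kappa\downarrow1}\Gamma_=(\kappa)\ge\pi^2/8$, and
\begin{equation}\label{eq:size}
\frac{9}{100}\,\frac{\kappa^2}{\kappa^2-1}\le\Gamma(\kappa)\le\frac{\kappa^2}{\kappa^2-1}\qquad(\kappa>1).
\end{equation}
\end{theorem}

\section{The algorithm and its analysis}\label{sec:alg}
\subsection{The LMI subproblem}
Setting $P_1=\gamma^2P_2$, $Y=P_2^{-1}$ and $K=FY$ in \eqref{eq:bmi} gives the conditions of \cite{KR}:
\begin{equation}\label{eq:lmi}
\left\{\begin{aligned}
&AY+BK+(AY+BK)^T+B_1B_1^T\\
&\qquad\qquad+\gamma^{-2}(C_1Y+D_1K)^T(C_1Y+D_1K)\prec0,\\
&(C_2Y+D_2K)Y^{-1}(C_2Y+D_2K)^T\prec Z,\quad Y\succ0,\quad\tr(Z)<\nu .
\end{aligned}\right.
\end{equation}
By Schur complements this is an LMI in $(Y,K,Z)$, which we call $\LMI(\gamma,\nu)$. Every solution yields a stabilizing gain $F=KY^{-1}$ with $\norm{T_1}_\infty<\gamma$ and $\norm{T_2}_2^2<\nu$.

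The loss caused by this restriction is controlled by one half of the cross-correlation of the two outputs. For a response with $\norm{T_1}_\infty<\gamma$, define
\begin{equation}\label{eq:Phi}
\Phi_\gamma(\Psi):=\norm{T_2}_2^2+\frac{\norm{[T_2T_1^*]_+}_2^2}{\gamma^2-\norm{T_1}_\infty^2}.
\end{equation}

\begin{lemma}\label{le:key}
If some response satisfies $\norm{T_1}_\infty<\gamma$ and $\Phi_\gamma(\Psi)<\nu$, then $\LMI(\gamma,\nu)$ is feasible.
\end{lemma}
\begin{proof}
Both hypotheses persist for the response \eqref{eq:aug} when $\eta>0$ is small. It therefore suffices to assume that $B_1$ has full row rank and to satisfy the first condition of \eqref{eq:lmi} with equality. Removing the term $\eta^2I$ then makes that condition strict.

Take a minimal realization $X=\Pi(sI-\cA)^{-1}\cB$, $U=H(sI-\cA)^{-1}\cB$, and put $\cC_i=C_i\Pi+D_iH$. Controllability and \eqref{eq:resp} give
\begin{equation}\label{eq:inter}
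\Pi\cB=B_1,\qquad \Pi\cA=A\Pi+BH .
\end{equation}
In particular, $\Pi$ has full row rank. By the bounded real lemma \cite{ZDG}, there is $\hat Y\succ0$ such that
\begin{equation}\label{eq:ric}
\cA\hat Y+\hat Y\cA^T+\cB\cB^T+\gamma^{-2}\hat Y\cC_1^T\cC_1\hat Y=0
\end{equation}
and $\cA+\gamma^{-2}\hat Y\cC_1^T\cC_1$ is Hurwitz. Let
\[
\dot Q=Q\cA+R\cC_1,\qquad R=\gamma^{-2}Q\hat Y\cC_1^T,\qquad Q(0)=\cC_2 .
\]
Then $Q$ decays exponentially, and \eqref{eq:ric} gives $\frac{d}{dt}\tr(Q\hat YQ^T)=\gamma^2|R|^2-|Q\cB|^2$. The Laplace transform of $Q\cB$ is $T_2+\hat RT_1$, where $\hat R\in\h_2$ is that of $R$. Integrating, we obtain
\begin{align*}
\tr(\cC_2\hat Y\cC_2^T)&=\norm{T_2+\hat RT_1}_2^2-\gamma^2\norm{\hat R}_2^2\\
&\le\norm{T_2}_2^2+2\norm{[T_2T_1^*]_+}_2\norm{\hat R}_2-(\gamma^2-\norm{T_1}_\infty^2)\norm{\hat R}_2^2\le\Phi_\gamma(\Psi).
\end{align*}
We now project as in \cite{KR}. Put $Y=\Pi\hat Y\Pi^T\succ0$ and $K=H\hat Y\Pi^T$, so that $C_iY+D_iK=\cC_i\hat Y\Pi^T$. Multiplying \eqref{eq:ric} by $\Pi$ and $\Pi^T$ and using \eqref{eq:inter} gives the required equality. Finally, $\hat Y\Pi^TY^{-1}\Pi\hat Y\preceq\hat Y$. Hence we can take $Z=\cC_2\hat Y\cC_2^T+tI$ with $t>0$ small.
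\end{proof}

\begin{lemma}\label{le:ell}
Let a rational plant, rational $\gamma,\nu>0$ and a positive integer $M$ be given in binary. If some response satisfies
\[
\norm{\Psi}_2\le M,\qquad\norm{T_1}_\infty\le\gamma-1/M,\qquad\Phi_\gamma(\Psi)\le\nu-1/M,
\]
then a rational solution of $\LMI(\gamma,\nu)$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Replace $B_1$ by $[B_1,\ \eta I]$ and $z_2$ by $(z_2,\eta x,\eta u)$. Use the response \eqref{eq:aug} with $F_0$ of polynomial length. After padding with zeros, $T_1$ changes by at most $\eta2^{\poly}$ in $\h_\infty$, and $T_2$ by at most $\eta2^{\poly}$ in $\h_2$. The original denominator in \eqref{eq:Phi} is at least $\gamma/M$. Thus, for some $\eta=2^{-\poly}$, Lemma \ref{le:key} gives a solution $(Y,K,Z')$ of $\LMI(\gamma,\nu-\frac1{2M})$ for the modified plant.

The added outputs imply $\tr(Y)+\tr(KY^{-1}K^T)\le\nu/\eta^2$. The added disturbance implies that the first condition of \eqref{eq:lmi} holds for the original plant with margin $\eta^2I$. Testing that condition on a unit eigenvector of $Y$ with eigenvalue $\lambda$ gives
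\[
\eta^2\le2\norm{A}\lambda+2\norm{B}\,\norm{KY^{-1/2}}\sqrt\lambda .
\]
Hence $Y\succeq2^{-\poly}I$. Let $Z$ be the leading block of $Z'$ plus $2^{-\poly}I$. Then $(Y,K,Z)$ has norm at most $2^{\poly}$ and satisfies all of \eqref{eq:lmi} with margin $2^{-\poly}$. The convex solution set therefore contains a ball of radius $2^{-\poly}$ within distance $2^{\poly}$ of the origin. It has a polynomial-time separation oracle, so the ellipsoid method \cite{GLS} finds a point in it in polynomial time.
\end{proof}

\begin{theorem}\label{th:lmi}
Let $\kappa>1$ and $\rho>\kappa^2/(\kappa^2-1)$. If $J_d(\gamma)<\nu$, then $\LMI(\kappa\gamma,\rho\nu)$ is feasible. For rational data satisfying Assumption A.\ref{as:A1}, a solution can be found in polynomial time. In particular, the upper bound in \eqref{eq:size} holds.
\end{theorem}
\begin{proof}
Take a response with $\norm{T_1}_\infty<\gamma$ and $\norm{T_2}_2^2<\nu$. Since $\norm{[T_2T_1^*]_+}_2\le\gamma\norm{T_2}_2$, we have $\Phi_{\kappa\gamma}(\Psi)\le\nu\kappa^2/(\kappa^2-1)$. Under Assumption A.\ref{as:A1} we also have $\norm{\Psi}_2\le\sqrt\nu/\sigma_{\min}([C_2,\ D_2])\le2^{\poly}$. Apply Lemmas \ref{le:key} and \ref{le:ell}.
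\end{proof}

\subsection{The algorithm}
To reach the threshold we average several responses, each chosen with regard to the sum of its predecessors, as in greedy approximation \cite{Jones}. An all-pass filter on $z_1$ removes this sum from the correlation term of \eqref{eq:Phi}, while leaving the $\h_\infty$ norm unchanged.

Let $\kappa'$ be as in Theorem \ref{th:main} b). Fix rational $\kappa_0>1$ and $\varepsilon>0$ with $\kappa_0\kappa'\le\kappa$ and $(1+2\varepsilon)^2\Gamma(\kappa')<\rho$. Put
\[
\delta=\kappa_0^2-1,\qquad\beta_k=(1+\varepsilon)k+\frac1{\varepsilon\delta},\qquad\bar k=\Big\lceil\frac1{\varepsilon^2\delta}\Big\rceil .
\]

\begin{algorithm}\label{alg:A1}{~}\\
\noindent\textbf{Initialization:} Set $S_0:=0$, with an empty realization.\\
\noindent\textbf{Iteration $k$:} For $k=0,\dots,\bar k-1$:
\begin{itemize}
\item[]\textit{Step 1:} Let $q_k$ be the characteristic polynomial of the realization of $S_k$, with $q_0=1$, and let $\Theta_k(s)=q_k(-s)/q_k(s)$. Append stable filters to \eqref{eq:plant} to obtain a plant $\cP_k$ with outputs $\Theta_kz_1$ and $z_2+S_kw$.
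\item[]\textit{Step 2:} Run the method of Lemma \ref{le:ell} on $\LMI(\kappa_0\gamma,\nu\beta_{k+1}^2)$ for $\cP_k$, with the bound $M=2^{\poly}$ from the proof below. If it finds no solution within its time bound, answer NO and stop.
\item[]\textit{Step 3:} Close the loop of $\cP_k$ with $KY^{-1}$. Let $S_{k+1}$ be the transfer matrix from $w$ to its second output, with the closed-loop realization.
\end{itemize}
\noindent\textbf{Termination:} Answer YES.
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{th:main} b)]
Each iteration takes time polynomial in the length of its data, and $\bar k$ is a constant. The total time is therefore polynomial. Whenever $S_k$ is defined, $\norm{S_k}_2^2<\nu\beta_k^2$.

Consider a YES instance, and a gain with $\norm{T_1}_\infty<\gamma$ and $\norm{T_2}_2^2<\nu$. This gain also stabilizes $\cP_k$. The resulting response $\tilde\Psi$ has outputs $\Theta_kT_1$ and $T_2+S_k$. Assumption A.\ref{as:A1} bounds the part of $\tilde\Psi$ belonging to $(x,u)$. The remaining states belong to stable filters of polynomial length, so $\norm{\tilde\Psi}_2\le2^{\poly}$.

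The matrix $S_k\Theta_k^*$ is strictly proper with denominator $q_k(-s)$. Thus all poles of $S_k\Theta_k^*T_1^*$ lie in the open right half-plane, and $[S_k\Theta_k^*T_1^*]_+=0$. It follows that
\[
\Phi_{\kappa_0\gamma}(\tilde\Psi)\le\norm{S_k+T_2}_2^2+\frac{\norm{T_2}_2^2}{\delta}\le\nu(\beta_k+1)^2+\frac\nu\delta\le\nu\beta_{k+1}^2-\frac\nu\delta,
\]
because $\beta_{k+1}^2-(\beta_k+1)^2=\varepsilon(\beta_{k+1}+\beta_k+1)\ge2/\delta$. Hence Lemma \ref{le:ell} applies with a bound $M=2^{\poly}$ that depends only on the length of the data. Every iteration succeeds and the answer is YES.

Conversely, suppose that the answer is YES. Each closed loop in Step 3 defines a response of \eqref{eq:plant} with $\norm{T_1}_\infty<\kappa_0\gamma$ and $T_2=S_{k+1}-S_k$. Their average is a response with $\norm{T_1}_\infty<\kappa_0\gamma$ and $T_2=S_{\bar k}/\bar k$. Since $\beta_{\bar k}/\bar k\le1+2\varepsilon$, we get $J_d(\kappa_0\gamma)<(1+2\varepsilon)^2\nu$. By \eqref{eq:Gamma},
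\[
J_s(\kappa\gamma)\le J_s(\kappa'\kappa_0\gamma)\le\Gamma(\kappa')(1+2\varepsilon)^2\nu<\rho\nu .
\]
So the instance is not a NO instance. We applied \eqref{eq:Gamma} only to the input plant, so the proof also holds for $\Gamma_=$.
\end{proof}

\section{Hardness below the threshold}\label{sec:hard}
A static gain can use a plant state as memory if no disturbance enters that state and it can be steered freely without destabilizing the others. We first build a block which has such a state exactly when a formula is satisfiable.

\subsection{A block that releases one state}
An instance of positive one-in-three satisfiability consists of variables $0,\dots,\ell-1$ and clauses of three variables each. It is satisfiable if some assignment makes exactly one variable true in every clause. Deciding this is NP-complete \cite{Schaefer}.

Let $d=4\ell$. For a polynomial $p$ of degree less than $d$, put $a_k=4^{k^2}p_k$. Let $E$ be the integer matrix for which the entries of $E^Tp$ are
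\begin{equation}\label{eq:forms}
\begin{aligned}
&a_{4i+1}-a_1,\quad a_{4i+2}-a_1,\quad a_{4i}+a_{4i+3}-65a_1&&\textrm{for each variable }i,\\
&a_{4i}+a_{4j}+a_{4h}-66a_1&&\textrm{for each clause }\{i,j,h\}.
\end{aligned}
\end{equation}
The weights are chosen so that, for any $t$,
\begin{equation}\label{eq:ratio}
p_{k-1}p_{k+2}\le t\,p_kp_{k+1}\quad\Longleftrightarrow\quad a_{k-1}a_{k+2}\le256\,t\,a_ka_{k+1}.
\end{equation}

\begin{lemma}\label{le:code}
\begin{itemize}
\item[a)] If the instance is satisfiable, there is a monic Hurwitz polynomial $p$ of degree $d-1$ with $E^Tp=0$. Its coefficients are rational and of polynomial length.
\item[b)] Otherwise, every real polynomial $p$ of degree less than $d$ with all roots in $\re s\le0$ satisfies $|E^Tp|\ge|p|/700$.
\end{itemize}
\end{lemma}
\begin{proof}
a) Set $a_{4i+1}=a_{4i+2}=1$. Set $(a_{4i},a_{4i+3})=(64,1)$ if $i$ is true, and $(1,64)$ otherwise. All forms \eqref{eq:forms} vanish. For every $k$ we have $a_{k-1}a_{k+2}\le64$ and $a_ka_{k+1}\ge1$. So $p$ is Hurwitz by \eqref{eq:ratio} and Lemma \ref{le:hur} a). Divide by the leading coefficient.

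b) By Lemma \ref{le:hur} b) we may assume that all $a_k\ge0$. Put $e=|E^Tp|$. Suppose that $a_1>10e$, and scale so that $a_1=1$. Then $a_{4i}+a_{4i+3}>64.9$, while Lemma \ref{le:hur} b) and \eqref{eq:ratio} give $a_{4i}a_{4i+3}\le256\cdot1.1^2<310$. Hence one of these two numbers is below $10$ and the other is above $54$. Call $i$ true if $a_{4i}>54$. Each clause sum $a_{4i}+a_{4j}+a_{4h}$ lies in $(65.9,66.1)$, so each clause has exactly one true variable. This is a contradiction.

Thus $a_1\le10e$, and \eqref{eq:forms} gives $a_k\le651e$ for all $k$. Therefore $|p|\le651e\,(\sum_{k\ge0}16^{-k^2})^{1/2}\le700e$.
\end{proof}

The block is a chain of integrators with states $x_0,\dots,x_{d-1}$:
\begin{equation}\label{eq:block}
\dot x=A_0x+bu+Ew,\qquad A_0x+bu:=(x_1,\dots,x_{d-1},u)^T .
\end{equation}
In case a), the state $p^Tx$ is free of disturbance, and holding it at zero leaves stable dynamics. In case b), any controller of bounded cost, of whatever order, must spend $d$ closed-loop poles on the time scale of the block. This is the next lemma, which is proved in the Appendix.

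\begin{lemma}\label{le:poles}
Given $E$ and integers $M\ge\norm{E}$ and $N\ge1$, one can compute in polynomial time an integer $\Lambda$ with the following property. Suppose that the instance is unsatisfiable, and that $\Psi=\cC(sI-\cA)^{-1}\cB$ is a response of \eqref{eq:block} with $\norm{\Psi}_2\le M$ and $\cA\in\R^{N\times N}$ Hurwitz. Then $\cA$ has at least $d$ eigenvalues, counted with multiplicity, in the annulus $\Lambda^{-1}\le|\lambda|\le\Lambda$.
\end{lemma}

\subsection{The reduction}
The response of a static gain takes its values in an $n$-dimensional subspace, the graph of $F$. If no static gain meets a specification, then responses which meet it stay away from all such subspaces.

\begin{lemma}\label{le:compact}
Let $B_1$ have full row rank and $[C_2,\ D_2]$ full column rank. Suppose that no stabilizing static gain satisfies
\begin{equation}\label{eq:spec}
\norm{T_1}_\infty\le\kappa\gamma,\qquad\norm{T_2}_2^2\le\rho\nu .
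\end{equation}
Then there is $\varepsilon_0>0$ with the following property. For every plant whose matrices are within $\varepsilon_0$ of the given ones, every response $\Psi$ of that plant satisfying \eqref{eq:spec}, and every $V\in\R^{m\times(n+m)}$ with $VV^T=I$,
\[
\max_{s\in[1,2]}|V\Psi(s)|\ge\varepsilon_0 .
\]
\end{lemma}
\begin{proof}
Otherwise there are plants converging to the given one, responses $\Psi_j$ satisfying \eqref{eq:spec}, and matrices $V_j$, with $V_j\Psi_j\to0$ on $[1,2]$. The rank condition on $[C_2,\ D_2]$ bounds $\norm{\Psi_j}_2$ for large $j$. Along a subsequence, $V_j\to V$ and $\Psi_j$ converges weakly in $\h_2$, hence pointwise in $\re s>0$, to some $\Psi=\left[\begin{smallmatrix}X\\U\end{smallmatrix}\right]\in\h_2$. The limit satisfies \eqref{eq:resp} and \eqref{eq:spec} for the given plant. By analyticity, $V\Psi\equiv0$.

As $s\to+\infty$ we have $\Psi(s)\to0$, so \eqref{eq:resp} gives $sX(s)\to B_1$. Thus $X(s)$ has rank $n$ for large real $s$. The $n$-dimensional space $\ker V$ therefore projects onto the state space, and is the graph of a real matrix $F$. Hence $U=FX$ and $(sI-A_F)X=B_1$. If $v^TA_F=\lambda v^T$ with $0\ne v\in\mathbb{C}^n$, then $v^TX=v^TB_1/(s-\lambda)$ is a nonzero element of $\h_2$, so $\re\lambda<0$. Thus $F$ is stabilizing and satisfies \eqref{eq:spec}, a contradiction.
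\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} a)]
\textit{Step 1: A fixed plant with a gap.}
Since $\rho<\Gamma(\kappa)$, there are a plant, a level $\gamma_0$ and a response with $\norm{T_1}_\infty<\gamma_0$ and $\rho\norm{T_2}_2^2<J_s(\kappa\gamma_0)$. Choose rational $\gamma<\gamma_0$ and $\nu<J_s(\kappa\gamma_0)/\rho$ for which this response satisfies
\begin{equation}\label{eq:good}
\norm{T_1}_\infty<\gamma,\qquad\norm{T_2}_2^2<\nu .
\end{equation}
No stabilizing static gain satisfies \eqref{eq:spec}.

Replace $B_1$ by $[B_1,\ \eta I]$ and append $(\eta x,\eta u)$ to both outputs. The norms achieved by a static gain cannot decrease. For small $\eta>0$, the response \eqref{eq:aug} still satisfies \eqref{eq:good}. Lemma \ref{le:compact} now gives $\varepsilon_0$, and Lemma \ref{le:real} gives a controller \eqref{eq:dyn} achieving \eqref{eq:good}. Let $r\ge1$ be its order.

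Stability and \eqref{eq:good} are open conditions on the plant. So there is a rational plant $\cP^0$ within $\varepsilon_0$, satisfying Assumption A.\ref{as:A1}, on which this controller still achieves \eqref{eq:good}. Denote the signals of $\cP^0$ by a superscript $0$, its dimensions by $n,m$, and its closed-loop maps under this controller by $T_i^0$. Fix an integer $c>1/\gamma$ with
\begin{equation}\label{eq:c}
\norm{T_2^0}_2^2+r/c^2<\nu .
\end{equation}
Fix also an integer $c_0$ such that every response of $\cP^0$ satisfying \eqref{eq:spec} has $\norm{\Psi}_2^2\le c_0$. All these objects depend only on $\kappa$ and $\rho$.

\textit{Step 2: Construction.}
Take an instance of one-in-three satisfiability and its block \eqref{eq:block}. For a polynomial $p$ as in Lemma \ref{le:code} a), the feedback $u=-p^TA_0x$ keeps $p^Tx=0$ for every disturbance. The dynamics on this hyperplane have characteristic polynomial $p$. Let $G_p$ be the resulting stable transfer matrix from $w$ to $(x,u)$. By the size bounds of Section \ref{sec:pre}, we can compute, without knowing $p$, an integer $M_0=2^{\poly}$ bounding $\norm{G_p}_2$ and $\norm{G_p}_\infty$. We let $M_0$ also bound the $\h_\infty$ norm of the response of \eqref{eq:block} under the gain that places all poles at $-1$.

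Put $N=n+rd$ and choose an integer $M=2^{\poly}$ with $M\ge\max\{\norm{E},cM_0\sqrt{\rho\nu}\}$. Take $\Lambda$ from Lemma \ref{le:poles}, and an integer $L=2^{\poly}$ with
\begin{equation}\label{eq:L}
L>\max\{\Lambda,\ 2Nc_0/\varepsilon_0^2\}.
\end{equation}
Let $\cP$ be the direct sum of $\cP^0$ and the $r$ blocks
\begin{equation}\label{eq:copies}
\dot x^j=L^{2j}(A_0x^j+bu^j+Ew^j),\qquad z_1^j=z_2^j=\frac1{cM_0L^j}\begin{bmatrix}x^j\\u^j\end{bmatrix},\qquad j=1,\dots,r .
\end{equation}
The instance $(\cP,\gamma,\nu)$ is computed in polynomial time and satisfies Assumption A.\ref{as:A1}. Note that the substitution $s\mapsto s/L^{2j}$ preserves the $\h_\infty$ norm and multiplies the $\h_2$ norm by $L^j$.

By Lemma \ref{le:key} with a large cost bound, $\cP^0$ has a fixed rational stabilizing gain with $\norm{T_1}_\infty<\gamma$. Combining it with the pole placement gain on each block gives such a gain for $\cP$. This gain can be supplied with the input.

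\textit{Step 3: A satisfiable formula gives a YES instance.}
Take $p$ from Lemma \ref{le:code} a), so that $p^TE=0$ and $p^Tb=1$. For $\mu>0$ define $\xi_j=p^Tx^j/\mu$ and
\[
u^0=C_c\xi+D_cx^0,\qquad u^j=-p^TA_0x^j+\mu L^{-2j}(A_c\xi+B_cx^0)_j .
\]
This is a \emph{static} state feedback for $\cP$. By \eqref{eq:copies}, $\dot\xi=A_c\xi+B_cx^0$. Thus $(x^0,\xi)$ follows exactly the closed loop of $\cP^0$ with the dynamic controller.

The first $d-1$ states of block $j$ form a stable system driven by $w^j$ and $\mu\xi_j$. The whole loop is block triangular in these coordinates, and is therefore stable. The transfer matrix from $w^0$ to $(x^j,u^j)$ is $\mu$ times a fixed stable, strictly proper matrix. Hence, as $\mu\to0$, the map $T_i$ converges in both norms to the block diagonal matrix with blocks
\[
T_i^0\quad\textrm{and}\quad\frac{G_p(s/L^{2j})}{cM_0L^j},\quad j=1,\dots,r.
\]
Each of the last $r$ blocks has both norms at most $1/c$. By \eqref{eq:c} and $1/c<\gamma$, the gain satisfies \eqref{eq:good} for small $\mu$.

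\textit{Step 4: An unsatisfiable formula gives a NO instance.}
Suppose that a stabilizing static gain for $\cP$ satisfies \eqref{eq:spec}. It may couple the blocks in any way. Let $\cA\in\R^{N\times N}$ be its closed-loop matrix, and let $\Psi^j$ be the closed-loop map from $w^j$ to $(x^j,u^j)$.

For $j\ge1$, the function $\Psi^j(L^{2j}s)$ is a response of \eqref{eq:block} with state matrix $L^{-2j}\cA$. Its $\h_2$ norm is $L^{-j}\norm{\Psi^j}_2\le cM_0\sqrt{\rho\nu}\le M$. By Lemma \ref{le:poles} and \eqref{eq:L}, $\cA$ has at least $d$ eigenvalues with $L^{2j-1}<|\lambda|<L^{2j+1}$. These $r$ annuli are disjoint. Consequently at most $N-rd=n$ eigenvalues satisfy $|\lambda|\le L$.

Write $\Psi^0=\cC(sI-\cA)^{-1}\cB$. The real spectral subspace of these remaining eigenvalues has an image under $\cC$ of dimension at most $n$ in $\R^{n+m}$. Choose $V$ with $m$ orthonormal rows that annihilates this image. Then $V\Psi^0$ has a realization of order at most $N$ whose eigenvalues all have modulus greater than $L$. For real $s>0$ we have $|s-\lambda|\ge|\lambda|$. Moreover, $\Psi^0$ is a response of $\cP^0$ satisfying \eqref{eq:spec}, since its outputs are submatrices of $T_1$ and $T_2$. Lemma \ref{le:point} therefore gives
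\[
|V\Psi^0(s)|^2\le2Nc_0/L<\varepsilon_0^2\qquad(1\le s\le2).
\]
This contradicts Lemma \ref{le:compact}. Hence $J_s(\kappa\gamma)\ge\rho\nu$.

If the plant in Step 1 has $z_1=z_2$, we choose $\cP^0$ with the same property, and $\cP$ inherits it. This proves the statement for $\Gamma_=$.
\end{proof}

\section{Applications to mixed controller design}\label{sec:app}
By Theorem \ref{th:main}, a hardness result now requires only an example. We give two, which complete the proof of Theorem \ref{th:size}.

\subsection{Two performance outputs}
For $\theta,\mu>0$ consider
\[
\mu\dot x_1=-x_1+w_2,\quad\dot x_2=-x_2+w_1+\theta w_2,\quad z_1=(x_1,u),\quad z_2=u-x_2 .
\]
The response with $U=[1/(s+1),\ 0]$ has $\norm{T_1}_\infty=1$ and $\norm{T_2}_2^2=\theta^2/2$. Thus $J_d(1+\mu)\le\theta^2/2$. A static gain $u=gx_1+fx_2$ gives
\[
T_1(0)=\begin{bmatrix}0&1\\f&f\theta+g\end{bmatrix},\qquad
T_2=\Big[\frac{f-1}{s+1},\ \ \frac{(f-1)\theta}{s+1}+\frac g{1+\mu s}\Big].
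\]
Suppose that $\Gamma(\kappa)<\infty$. For each $\mu$ there is then a gain with $\norm{T_1}_\infty<\kappa(1+\mu)$ and $\norm{T_2}_2^2\le\Gamma(\kappa)\theta^2/2+\mu$. Let $\mu\to0$. The coefficient $f$ is bounded, so it converges along a subsequence. Since $\norm{1/(1+\mu s)}_2^2=1/(2\mu)$, we have $g\to0$. The inner product of $1/(s+1)$ and $g/(1+\mu s)$ is $g/(1+\mu)$, which also tends to zero. The limit of $f$ therefore satisfies
\begin{equation}\label{eq:limit}
\Gamma(\kappa)\ge(1-f)^2(1+\theta^{-2}),\qquad f^2(\delta+\kappa^2\theta^2)\le\delta\kappa^2,
\end{equation}
where now $\delta=\kappa^2-1$. The second inequality is the limit of $\det(\kappa^2(1+\mu)^2I-T_1(0)T_1(0)^T)\ge0$.

For $\kappa=1$, \eqref{eq:limit} forces $f=0$ and $\Gamma(1)\ge1+\theta^{-2}$ for every $\theta$. Hence $\Gamma(1)=\infty$. For $\kappa>1$ choose $\theta^2=\delta(25/9-\kappa^{-2})$. Then $|f|\le3/5$, and
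\[
\Gamma(\kappa)\ge\frac4{25}\cdot\frac{9+25\delta+25\delta^2}{\delta(16+25\delta)}\ge\frac9{100}\cdot\frac{1+\delta}\delta ,
\]
because $16(9+25\delta+25\delta^2)\ge9(1+\delta)(16+25\delta)$. This is the lower bound in \eqref{eq:size}.

\subsection{A single performance output}
Most of the mixed benchmarks in \cite{TGMD} have $z_1=z_2$. For this class consider
\[
\dot x=x+u+w,\qquad z_1=z_2=u .
\]
Every stable, strictly proper $U$ with $U(1)=-1$ defines a response. The stabilizing static gains give $U=-(1+a)/(s+a)$ with $a>0$. Their norms are $\norm{U}_\infty=1+1/a$ and $\norm{U}_2^2=(1+a)^2/(2a)$. Hence
\[
J_s(\gamma)=\frac{\gamma^2}{2(\gamma-1)}\qquad(1<\gamma<2).
\]
Put $\Omega=2/(\pi\log\gamma)$ and $h(\omega)=\gamma\min\{1,\Omega/|\omega|\}$. Then
\[
\frac1\pi\int_{\R}\frac{\log h(\omega)}{1+\omega^2}\,d\omega>\log\gamma-\frac2\pi\int_\Omega^\infty\frac{\log(\omega/\Omega)}{\omega^2}\,d\omega=0 .
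\]
The function $(1+\omega^2)h(\omega)^2$ is continuous and positive in the variable $t=1/(1+\omega^2)\in[0,1]$. Approximate it uniformly from below by a positive polynomial $q(t)$. Let $G$ be the stable, minimum phase spectral factor with $|G(i\omega)|^2=tq(t)$. It is strictly proper and $|G|\le h$. By Poisson's formula, $|G(1)|>1$ once the approximation is close enough. The choice $U=-G/G(1)$ has $\norm{U}_\infty<\gamma$, and so
\[
J_d(\gamma)\le\frac1{2\pi}\int_{\R}h^2\,d\omega=\frac{4\gamma^2}{\pi^2\log\gamma}.
\]
Since $J_s$ is continuous on $(1,2)$,
\[
\lim_{\kappa\downarrow1}\Gamma_=(\kappa)\ge\frac{J_s(\gamma)}{J_d(\gamma)}\ge\frac{\pi^2}8\cdot\frac{\log\gamma}{\gamma-1}.
\]
Letting $\gamma\downarrow1$ finishes the proof of Theorem \ref{th:size}.\hfill$\square$

\subsection{Consequences for BMI solvers}
Call a polynomial-time algorithm a \textit{$(\kappa,\rho)$-method} if, on every input satisfying Assumption A.\ref{as:A1} with $J_s(\gamma)<\nu$, it returns a rational stabilizing gain with $\norm{T_1}_\infty<\kappa\gamma$ and $\norm{T_2}_2^2<\rho\nu$.

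\begin{corollary}\label{co:solvers}
Suppose that $\mathrm{P}\ne\mathrm{NP}$, and let $\kappa,\rho\ge1$ be rational.
\begin{itemize}
\item[a)] There is no $(1,\rho)$-method, however large $\rho$ is.
\item[b)] Let $\kappa>1$. Solving $\LMI(\kappa\gamma,\rho\nu)$ is a $(\kappa,\rho)$-method for every $\rho>\kappa^2/(\kappa^2-1)$. No $(\kappa,\rho)$-method exists for $\rho<0.09\,\kappa^2/(\kappa^2-1)$.
\item[c)] For every $\rho<\pi^2/8$ there is $\kappa>1$ for which no $(\kappa,\rho)$-method exists, even for plants with $z_1=z_2$.
\end{itemize}
The negative statements also hold for algorithms that are given a feasible starting gain.
\end{corollary}
\begin{proof}
Stability and the two norm bounds can be checked exactly in polynomial time, using Hurwitz determinants, a Sturm sequence and a Lyapunov equation. Running a $(\kappa,\rho)$-method up to its time bound and checking its output thus solves $\Gap(\kappa,\rho)$. Apply Theorems \ref{th:main} a), \ref{th:size} and \ref{th:lmi}.
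\end{proof}

The two bounds in b) differ by a factor $100/9$ in the cost, that is, by $10/3$ in the $\h_2$ norm. For example, if $\gamma$ may be exceeded by one percent, the LMI guarantees a cost ratio of $51$, while a ratio of $4.5$ is NP-hard. The corollary covers every polynomial-time implementation of the convex-concave method of \cite{TGMD}, whatever decomposition, regularization and starting point it uses.

\section{Concluding remarks}
The approximation threshold of the mixed $\h_2/\h_\infty$ state feedback BMI is the curve $\Gamma$ which measures the advantage of memory. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time estimate of the static optimum has a better worst-case ratio than the convex relaxation to dynamic controllers. For computing gains, a single Lyapunov matrix gives the best possible guarantee up to an absolute constant. These are worst-case statements, and they are compatible with the improvements that local methods obtain on particular plants.

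Three questions remain open. We have no closed form for $\Gamma$ or $\Gamma_=$. Algorithm \ref{alg:A1} certifies that a good static gain exists but does not construct it, so computing a gain for $\rho$ between $\Gamma(\kappa)$ and $\kappa^2/(\kappa^2-1)$ is not settled. Finally, the reduction uses numbers of polynomial length but exponential size, and the threshold may be lower for well-conditioned plants.

\appendix
\section*{Appendix: Proof of Lemma \ref{le:poles}}
Let $\alpha=10^{-4}/(dM)$, and let $\Lambda\ge16$ be an integer of polynomial length with
\begin{equation}\label{eq:Lambda}
\frac{6NM^2}{\alpha^2\sqrt\Lambda}<\Big(\frac{10^{-6}\,2^{-d-4}}M\Big)^2. \tag{A.1}
\end{equation}
Let $x_0(t),\dots,x_{d-1}(t)$ and $x_d(t):=u(t)$ be the rows of the inverse Laplace transform of $\Psi$. For a complex polynomial $g$ of degree at most $d$, put
\[
y_g=\sum_kg_kx_k,\qquad\norm{g}_\alpha^2=\int_0^\infty e^{-2\alpha t}|y_g(t)|^2dt,
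\]
and let $\langle\cdot,\cdot\rangle_\alpha$ be the associated semi-inner product. Then $\norm{g}_\alpha\le M|g|$. If $\deg g<d$, then \eqref{eq:block} gives $\dot y_g=y_{sg}$ and $y_g(0)=g^TE$. Integrating the derivative of $e^{-2\alpha t}|y_g|^2$ yields
\begin{equation}\label{eq:diss}
2\re\langle(s-\alpha)g,g\rangle_\alpha=-|E^Tg|^2. \tag{A.2}
\end{equation}

\textit{Step 1: A lower bound for all polynomials.}
Let $p$ be real, with $\deg p<d$ and $|p|=1$. For $\re\zeta>0$ and $\deg g<d$, identity \eqref{eq:diss} gives
\[
\norm{(s-\alpha-\zeta)g}_\alpha^2-\norm{(s-\alpha+\bar\zeta)g}_\alpha^2=2\re\zeta\,|E^Tg|^2\ge0 .
\]
Reflect each root of $p$ in $\re s>\alpha$ across the line $\re s=\alpha$, one at a time. We obtain a real polynomial $\tilde p$ with all roots in $\re s\le\alpha$ and $\norm{\tilde p}_\alpha\le\norm{p}_\alpha$.

Differentiation has norm at most $d$ on coefficient vectors, so
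\begin{equation}\label{eq:shift}
|g(\cdot+\alpha)-g|\le(e^{\alpha d}-1)|g|\le2\alpha d\,|g| . \tag{A.3}
\end{equation}
The polynomials $p(\cdot+\alpha)$ and $\tilde p(\cdot+\alpha)$ have the same leading coefficient and the same root moduli. They thus have the same Mahler measure. The Mahler measure of a polynomial $g$ of degree at most $d$ lies between $2^{-d}|g|$ and $|g|$. Together with \eqref{eq:shift}, this gives $|\tilde p|\ge2^{-d-2}$.

Lemma \ref{le:code} b) applies to $\tilde p(\cdot+\alpha)$. By \eqref{eq:shift} and $\norm{E}\le M$,
\[
|E^T\tilde p|\ge\Big(\frac{1-2\alpha d}{700}-2\alpha dM\Big)|\tilde p|\ge10^{-3}|\tilde p| .
\]
On the other hand, \eqref{eq:diss} gives $|E^T\tilde p|^2\le2\norm{(s-\alpha)\tilde p}_\alpha\norm{\tilde p}_\alpha\le4M|\tilde p|\,\norm{p}_\alpha$. Hence
\begin{equation}\label{eq:lower}
\norm{p}_\alpha\ge10^{-6}\,2^{-d-4}/M . \tag{A.4}
\end{equation}

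\textit{Step 2: Too few poles contradict this bound.}
Suppose that the annulus contains fewer than $d$ eigenvalues of $\cA$. Their real spectral subspace has an image of dimension less than $d$ under the first $d$ rows of $\cC$. Choose a unit vector $p\in\R^d$ orthogonal to this image. Then the Laplace transform $\hat y_p=p^TX$ has a realization of order at most $N$ with all eigenvalues outside the annulus, and $\norm{\hat y_p}_2\le M$.

Let $s=\alpha+i\omega$ with $|\omega|\le\sqrt\Lambda$. If $|\lambda|<1/\Lambda$, we use $|s-\lambda|\ge\alpha$. If $|\lambda|>\Lambda$, we use $|s-\lambda|\ge|\lambda|/2$. In both cases $2|\re\lambda|/|s-\lambda|^2\le8/(\alpha^2\Lambda)$. Lemma \ref{le:point} gives
\[
|\hat y_p(s)|^2\le8NM^2/(\alpha^2\Lambda).
\]
For $|\omega|>\sqrt\Lambda$, the identity $s\hat y_p=\hat y_{sp}+p^TE$ gives
\[
|\hat y_p(s)|^2\le2\big(|\hat y_{sp}(s)|^2+M^2\big)/\omega^2 .
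\]
By Parseval's identity on the line $\re s=\alpha$,
\[
\norm{p}_\alpha^2\le\frac{8NM^2}{\pi\alpha^2\sqrt\Lambda}+\frac{2M^2}\Lambda+\frac{2M^2}{\pi\sqrt\Lambda}\le\frac{6NM^2}{\alpha^2\sqrt\Lambda}.
\]
In view of \eqref{eq:Lambda}, this contradicts \eqref{eq:lower}.\hfill$\square$

\end{document}
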